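# The cost of Newton's method from a random start: a logarithmic bound for polynomials with bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be any monic complex polynomial of degree $d\ge2$ with coefficients of modulus at most 1. Start Newton's method, without damping, at a random point of a fixed annulus at distance of order $(\log d)/d$ from the unit circle. We prove that with probability at least $0.7$ it reaches $|f|<\varepsilon$ in $O(\log d+|\log\varepsilon|)$ iterations. For large $d$, no starting distribution independent of $f$ attains this probability with a smaller order. For polynomials with simple zeros we also bound the time at which quadratic convergence begins, for all but a small fraction of the zeros. Finally we answer two questions of Shub and Smale about starting on the unit circle itself.

**Key words.** Newton's method, polynomial, approximate zero, immediate basin, worst case

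**1.** Our subject is the number of steps taken by Newton's method in its original form,

$$z_{i+1}=N(z_i),\qquad N(z)=z-\frac{f(z)}{f'(z)},$$

when nothing is known about the position of the zeros. We regard $N$ as a rational map of the sphere. Throughout, $f$ has degree $d\ge2$, and $P_d(1)$ is the set of monic polynomials of degree $d$ with all coefficients in the closed unit disc.

Shub and Smale (1986), cited below as [S-S], analyzed a modification of this method. They start at random on $|z|=3$, damp the step by a factor of about $1/512$, and use at least $\log d$ derivatives. For each $f\in P_d(1)$ they obtain $|f(z)|<\varepsilon$ in $O(d+|\log\varepsilon|)$ iterations with probability at least $1/6$. Their last problem asks whether a start on the unit circle would remove the term $d$, on the average over $f$.

We show that a start slightly outside the unit circle replaces $d$ by $\log d$ for every $f$. Neither damping nor higher derivatives are needed.

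For $H>0$ let $\nu_H$ be the distribution of $e^{t/d+i\theta}$, where $t$ is uniform on $[2H,3H]$ and $\theta$ is independent and uniform on $[0,2\pi]$.

**ALGORITHM (N)$_\varepsilon$.** Let $f\in P_d(1)$ and $0<\varepsilon<1$. Put $H=H_0\log(d+1)$ and $n=\lceil K(\log d+|\log\varepsilon|)\rceil$.

1. Draw $z_0$ from $\nu_H$.
2. Compute $z_1,\dots,z_n$, stopping as soon as $|f(z_i)|<\varepsilon$. If this does not happen, return to (1).

**THEOREM A.** *There are universal constants $H_0,K$ such that, for every $f\in P_d(1)$ and $0<\varepsilon<1$, one cycle of (N)$_\varepsilon$ succeeds with probability at least $0.7$. Hence the expected number of Newton iterations is $O(\log d+|\log\varepsilon|)$.*

The probability refers only to $z_0$, and multiple zeros are allowed.

For simple zeros more can be said. Call $z$ an *approximate zero* for the zero $\zeta$ if, for all $j\ge0$,

$$|N^j(z)-\zeta|\le2^{1-2^j}|z-\zeta|,\qquad |f(N^j(z))|\le2^{1-2^j}|f(z)|.$$

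The first condition is that of Blum–Cucker–Shub–Smale (1998). For monic $f$ with discriminant $D_f\neq0$ put

$$\Delta_f=\log^+\frac{d}{|D_f|^{1/d}},\qquad\text{and let}\qquad p=\frac1{2\log2}=0.7213\ldots$$

**THEOREM B.** *For each $0<\eta<1/10$ there are constants $H_0,K$ with the following property. Let $f$ be monic with simple zeros, let $|f|\le e^L$ on the unit circle with $L\ge1$, and let $0<\varepsilon<1$. Draw $z_0$ from $\nu_{H_0L}$. Then for at least $(1-\eta)d$ zeros $\zeta$, the following event has probability at least $(p-\eta)/d$: the orbit converges to $\zeta$, and*

(a) *$|f(z_i)|<\varepsilon$ for some $i\le K(L+|\log\varepsilon|)$;*

(b) *for all $n\ge K(L+\Delta_f)$, the point $z_n$ is an approximate zero for $\zeta$ and $|f(z_n)|<1$.*

Theorem B of [S-S] uses the stopping test $|f(z)|<\varepsilon_f$, where $\varepsilon_f=|D_f|/(2d)^{4d}$. It gives an average of $O(d\log d)$ iterations over $P_d(1)$ with normalized Lebesgue measure.

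**COROLLARY 1.** *Run Algorithm (N) with the test $|f(z)|<\varepsilon_f$ and with cycles of length $\lceil K'(\log d+\Delta_f)\rceil$, where $K'$ is a suitable universal constant. The expected number of iterations, averaged over $P_d(1)$, is $O(\log d)$.*

**COROLLARY 2.** *For each $\eta>0$ there is a constant $C$ with the following property. Let $f$ be any square-free integer polynomial of degree $d$ with coefficients of modulus at most $Q$. Draw $\lceil Cd\rceil$ independent points from a suitable distribution depending only on $d,Q,\eta$, and apply $\lceil C\log(dQ)\rceil$ Newton steps to each. The expected number of zeros for which an approximate zero is obtained is at least $(1-\eta)d$.*

For example, $O(d\log d)$ Newton steps in total find, in expectation, 99 percent of the zeros of any square-free polynomial with coefficients $\pm1$. Unsuccessful orbits are included in this count.

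*Remark 1.* We assume exact arithmetic and count iterations. The constants are effective, but the proofs make them large.

*Remark 2.* The global theory of the undamped method rests on Przytycki (1989), Manning (1992) and Hubbard–Schleicher–Sutherland (2001). The last paper gives about $1.11\,d\log^2d$ starting points that find all zeros, when these lie in the unit disc.

The closest results on speed are those of Schleicher (2023) and Bilarev–Aspenberg–Schleicher (2016). Apart from logarithms and the dependence on accuracy, they bound the total length of $d$ successful orbits by $d^4$ in the worst case and by $d^2$ for random polynomials. Their orbits start at a fixed distance from the disc, where each one needs at least of order $d$ steps.

*Remark 3.* Path lifting with controlled steps is analyzed in Kim–Sutherland (1994) and Kim–Martens–Sutherland (2018). The latter paper starts on $|z|=1+1/d$, for zeros in the unit disc, and its bound involves the radii $\rho_\zeta$ used below. Louis–Vempala (2016) obtain a logarithmic dependence on $d$ for real-rooted polynomials by means of higher derivatives. Nearly optimal arithmetic cost for all zeros is achieved by quite different algorithms (Pan (2002)), and we do not improve on that.

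We now describe the geometry behind the proof. Put $u=\log|f|$ and measure area by

$$A(X)=\int_X|f'/f|^2\,dx\,dy .$$

This is ordinary area in the local coordinate $\log f$. Since $f$ takes each value $d$ times,

$$A(\{a<u<b\})=2\pi d\,(b-a).\tag{1}$$

The immediate basin of each zero reaches infinity through one or more channels. An orbit that runs well inside a wide channel uses up a fixed amount of $A$-area at each step, until it is close to the zero. The $d$ basins are disjoint, so they must share the area (1), and the degree cancels. Two things remain to be shown: that the channels fill most of the starting region, and that the orbits do not climb far above it. Both follow when few critical values are large.

The channels and their moduli are from Hubbard–Schleicher–Sutherland (2001), and $p$ is the share of the channels near infinity that those moduli give. The idea of charging each step to an area is due to Schleicher, who uses Euclidean area. Our additions are the use of $A$ for this purpose and the control of the channels far from infinity.

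The resulting theorem does not mention coefficients. For a simple zero $\zeta$, let $\rho_\zeta$ be the radius of convergence of the branch of $f^{-1}$ that sends $0$ to $\zeta$.

**THEOREM C.** *For each $0<\eta<1/10$ there are $\kappa>0$ and $K$ with the following property. Let $f$ have simple zeros. Suppose that at most $\kappa d$ critical points $\theta$, counted with multiplicity, have $|f(\theta)|>M$. Let $T\ge K$, $0<\varepsilon\le M$, and*

$$\mathcal W=\{Me^{T}<|f|<Me^{2T}\}.$$

*Then for at least $(1-\eta)d$ zeros $\zeta$ there is a set $V_\zeta\subset\mathcal W$ with $A(V_\zeta)\ge(p-\eta)A(\mathcal W)/d$, from which every orbit converges to $\zeta$ and satisfies:*

(a) *$|f(z_i)|<\varepsilon$ for some $i\le K(T+\log(M/\varepsilon))$;*

(b) *$z_n$ is an approximate zero for $\zeta$, and $|f(z_n)|<M$, whenever*

$$n\ge K\Big(T+\frac1d\sum_{f(\xi)=0}\log^+\frac M{\rho_\xi}\Big).$$

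The order in Theorem A cannot be improved by another choice of starting distribution.

**THEOREM D.** *There are universal $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le1/2$, and let $\nu$ be a probability measure on $\mathbb C$. Suppose that for every $f\in P_d(1)$, Newton's method started from $\nu$ reaches $|f|<\varepsilon$ within $n$ steps with probability at least $0.6$. Then $n\ge c(\log d+|\log\varepsilon|)$.*

Finally we return to the unit circle $S^1$. As in [S-S], let $\Theta_{f,z}$ be the largest $\alpha\le\pi/2$ such that the branch of $f^{-1}$ through $z$ continues to the wedge

$$0<|w|<2|f(z)|,\qquad|\arg(w/f(z))|<\alpha .$$

Problem 7 of [S-S] asks whether the mean of $\Theta_{f,z}$ over $P_d(1)\times S^1$ stays away from zero as $d$ grows. It also asks whether the integral in (b) below stays bounded for some $\alpha>0$. The answers are yes and no.

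**THEOREM E.** (a) *The mean of $\Theta_{f,z}$ over $P_d(1)\times S^1$ exceeds a positive constant independent of $d$.*

(b) *For every $\alpha>0$ and all sufficiently large $d$,*

$$\int_{P_d(1)}\big(\operatorname{meas}\{z\in S^1:\Theta_{f,z}>\alpha\}\big)^{-1}=\infty .$$

In § 2 we deduce Theorems A and B and the corollaries from Theorem C. That theorem is proved in §§ 3 and 4, and Theorems D and E in § 5. We use the classical theory of univalent functions (Pommerenke (1992)) and of iteration (Milnor (2006)) freely.

**2.** In this section we assume Theorem C and pass from the region $\mathcal W$ to a round annulus. The first lemma is classical and goes back to Landau.

**LEMMA 1.** *Let $g$ be holomorphic in the unit disc, with $|g-g(0)|\le Y$ and $|g'(0)|=a>0$. Then the inverse branch sending $g(0)$ to $0$ is defined on the disc of radius $a^2/(6Y)$ about $g(0)$.*

*Proof.* We have $a\le Y$. On $|w|=a/(4Y)$ the linear term of $g$ has modulus $a^2/(4Y)$. By Cauchy's estimates the higher terms contribute at most $a^2/(12Y)$. Rouché's theorem shows that each value in the stated disc is taken exactly once inside this circle. ∎

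In the next two lemmas $f$ and $L$ are as in Theorem B. By the maximum principle,

$$|f(z)|\le e^L\max(1,|z|)^d.\tag{2}$$

**LEMMA 2.** *Summing over critical points $\theta$ and zeros $\zeta$,*

$$\sum_\theta\log^+|f(\theta)|\le2dL,\qquad \frac1d\sum_\zeta\log^+\frac1{\rho_\zeta}\le4L+4+2\Delta_f .$$

*Proof.* By Bernstein's inequality, the monic polynomial $f'/d$ is also bounded by $e^L$ on the unit circle. Jensen's formula therefore gives $\sum\log^+|\theta|\le L$ and $\sum\log^+|\zeta|\le L$. The first claim now follows from (2).

Let $x_\zeta=\max(1,|\zeta|)$. On the disc of radius $x_\zeta/d$ about $\zeta$ we have $|f|\le Y_\zeta:=e^{L+1}x_\zeta^d$. Put $a_\zeta=x_\zeta|f'(\zeta)|/d$, so that $a_\zeta\le Y_\zeta$. As $Y_\zeta\ge1$, Lemma 1 gives

$$\log^+(1/\rho_\zeta)\le\log6+2\log(Y_\zeta/a_\zeta).$$

Since $\prod|f'(\zeta)|=|D_f|$, the mean of $\log(Y_\zeta/a_\zeta)$ is at most $2L+1+\Delta_f$. ∎

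**LEMMA 3.** *Given $0<\delta<1$, suppose $H/L$ exceeds a constant depending only on $\delta$. Then the set $\Omega$ of points in the support of $\nu_H$ at which*

$$2H<u(z)<3H,\qquad\Big|\frac{zf'(z)}{d\,f(z)}-1\Big|\le\delta$$

*has $\nu_H(\Omega)\ge1-\delta$.*

*Proof.* Write $z=e^{s/d}$ and $v(s)=u(z)-\operatorname{Re}s$. The function $v$ is subharmonic, has period $2\pi id$, and satisfies

$$|\nabla v|=\Big|\frac{zf'(z)}{d\,f(z)}-1\Big| .$$

On $\operatorname{Re}s\ge0$ we have $v\le L$ by (2). By Jensen's formula, the mean of $v$ over a vertical period is nonnegative. So the mean of $|v|$ over each such period is at most $2L$.

Any subharmonic function satisfies

$$\int_{|s|<1}|\nabla v|\le C\int_{|s|<2}|v|$$

with $C$ universal. Indeed, testing against a cutoff bounds its Riesz mass in $|s|<3/2$ by a multiple of the right side. The potential of this mass and its gradient obey the same $L^1$ bound there, and the remainder is harmonic.

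Apply this inequality, rescaled, to discs of radii $H$ and $2H$ centered on $\operatorname{Re}s=5H/2$. Average over a period of centers. It follows that the $\nu_H$-mean of $|\nabla v|$ is $O(L/H)$.

For large $H/L$, Markov's inequality now gives $|\nabla v|\le\delta$ and $|v|<\delta H/4$ outside a set of measure $\delta/2$. Also $\operatorname{Re}s$ is within $\delta H/4$ of $2H$ or $3H$ with probability $\delta/2$. All other points lie in $\Omega$. ∎

*Proof of Theorem B.* Apply Theorem C with $\eta/2$ in place of $\eta$, and with $M=e^H$, $T=H=H_0L$. By Lemma 2, at most $2d/H_0$ critical points have $|f(\theta)|>M$. So the hypotheses hold when $H_0$ is large. Here $\mathcal W=\{2H<u<3H\}$.

Let $\mu=A/(2\pi dH)$, so that $\mu(\mathcal W)=1$. On the support of $\nu_H$, the density of $\mu$ with respect to $\nu_H$ is $|zf'/(d\,f)|^2$. By Lemma 3, $\mu(\Omega)\ge(1-\delta)^3$, and hence $\mu(\mathcal W\setminus\Omega)\le3\delta$.

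The sets $V_\zeta$ are disjoint. So all but $\sqrt\delta\,d$ of them satisfy $\mu(V_\zeta\setminus\Omega)\le3\sqrt\delta/d$, and for these

$$\nu_H(V_\zeta)\ge\frac{p-\eta/2-3\sqrt\delta}{(1+\delta)^2d}.$$

For small $\delta$ this gives the required number of zeros and the required probability.

Assertion (a) follows from Theorem C(a). Assertion (b) follows from Theorem C(b) and Lemma 2, because $\lceil2H\rceil$ further steps from an approximate zero bring $|f|$ from below $e^H$ to below $1$. Q.E.D.

*Proof of Theorem A.* For simple zeros use Theorem B with $L=\log(d+1)$ and $\eta=0.01$. The events for different zeros are disjoint, and $0.99(p-0.01)>0.7$.

For general $f$, take $f_j\to f$ in $P_d(1)$ with simple zeros and apply this result with $\varepsilon/2$. For all but finitely many $z_0$, the first $n$ Newton iterates for $f_j$ converge to those for $f$. If such a $z_0$ succeeds for infinitely many $j$, then $|f(z_i)|\le\varepsilon/2$ for some $i\le n$. By Fatou's lemma these points have measure at least $0.7$. Q.E.D.

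*Proof of Corollary 1.* We have $\varepsilon_f\ge(2d)^{-4d}e^{-d\Delta_f}$. From an approximate zero with $|f|<1$, the test is therefore passed in $O(\log d+\log(1+\Delta_f))$ steps. By Theorem B(b), a cycle succeeds with probability at least $0.7$.

It remains to average $\Delta_f$. From $|D_f|=d^d\prod|f(\theta)|$ we get

$$\Delta_f\le\frac1d\sum_\theta\log^+\frac1{|f(\theta)|}.$$

Fix all coefficients except the constant term. Then each $f(\theta)$ is uniform on a disc of radius 1, so each summand has mean at most $1/2$. Q.E.D.

*Proof of Corollary 2.* We may assume $\eta<1/10$. Dividing $f$ by its leading coefficient does not change $N$. For the monic polynomial so obtained we may take $L=\log((d+1)Q)$. Its discriminant has modulus at least $Q^{2-2d}$, so $\Delta_f\le\log(dQ^2)$.

Apply Theorem B with $\eta/2$. Each of the zeros it provides is missed by $m$ independent starts with probability at most $e^{-m/(2d)}$. This is at most $\eta/2$ once $m\ge2d\log(2/\eta)$. Q.E.D.

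**3.** We now study a single basin. Here $f$ is any polynomial with simple zeros.

Let $U=U_\zeta$ be the immediate basin of $\zeta$, that is, the component containing $\zeta$ of the set of points whose orbits converge to $\zeta$. It contains no critical point of $f$, since these are poles of $N$. We use the theorem of Przytycki (1989) that **$U$ is simply connected**; see also Hubbard–Schleicher–Sutherland (2001).

Let $\psi$ be a Riemann map from the unit disc to $U$ with $\psi(0)=\zeta$. The map $N:U\to U$ is proper, so $B=\psi^{-1}N\psi$ is a finite Blaschke product. It has $B(0)=B'(0)=0$, and so

$$|B(w)|\le|w|^2.\tag{3}$$

Write its degree as $k_\zeta+1$. Then $U$ contains $k_\zeta$ critical points of $N$, and therefore

$$\sum_\zeta k_\zeta\le2d-2.\tag{4}$$

Let $\sigma(z)|dz|$ be the hyperbolic metric of $U$, of curvature $-1$, and let $\operatorname{dist}$ be its distance. Define the *displacement*

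$$\tau(z)=\operatorname{dist}(z,N(z)).$$

By the Schwarz–Pick lemma, $\tau$ does not increase along orbits and is 2-Lipschitz for $\operatorname{dist}$. Apply Koebe's growth theorem to a Riemann map centered at $z$. Since $|N(z)-z|=|f/f'|$, we get

$$\frac{1-e^{-2\tau(z)}}2\le\sigma(z)\Big|\frac{f(z)}{f'(z)}\Big|\le\frac{e^{2\tau(z)}-1}2 .\tag{5}$$

The next proposition is the description of channels in Hubbard–Schleicher–Sutherland (2001), in the form that we need. Let $S$ be the strip $0<\operatorname{Im}s<\pi$.

**PROPOSITION 1.** *There are numbers $\lambda_j\ge2$ and holomorphic maps $\Gamma_j:S\to U$, for $1\le j\le k_\zeta$, with the following properties. Put $\ell_j=\log\lambda_j$.*

(a) $\sum_j1/(\lambda_j-1)=1$.

(b) *$\Gamma_j(s+\ell_j)=N(\Gamma_j(s))$, and $\tau(\Gamma_j(s))\le\ell_j/\sin(\operatorname{Im}s)$.*

(c) *On a half-strip $\operatorname{Re}s<s_0$, the $\Gamma_j$ are injective and have disjoint images.*

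(d) *$\Gamma_j(s)\to\infty$ as $\operatorname{Re}s\to-\infty$, uniformly for $\operatorname{Im}s$ in compact subsets of $(0,\pi)$.*

*Proof.* The Blaschke product $B(w)/w$ takes the value 1 at exactly $k_\zeta$ points $\xi_j$, all on the unit circle. They are fixed points of $B$ with real multipliers $\lambda_j>1$. The function $1/(w-B(w))$ has residue 1 at $0$ and residue $1/(1-\lambda_j)$ at $\xi_j$. It has no other poles and is $O(w^{-2})$ at infinity. This proves (a), and (a) implies $\lambda_j\ge2$.

Let $\chi_j(t)=\lim_nB^n(\xi_je^{it/\lambda_j^n})$ be the Poincaré linearizing function at $\xi_j$. It satisfies

$$\chi_j(\lambda_jt)=B(\chi_j(t)),\qquad\chi_j(0)=\xi_j,\qquad\chi_j'(0)\ne0,$$

and it maps the upper half-plane into the disc. Put $\Gamma_j(s)=\psi(\chi_j(e^s))$. Then (c) and the functional equation are clear. The bound in (b) is the Schwarz–Pick lemma, since the hyperbolic metric of $S$ is $|ds|/\sin(\operatorname{Im}s)$.

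In (d), the points $\Gamma_j(s)$ leave every compact subset of $U$, and their displacement stays bounded. Suppose they accumulate at a finite point $z^*\in\partial U$. There $\sigma\to\infty$, so (5) forces $f(z^*)=0$. This is impossible, because each zero is interior to its own immediate basin. ∎

Put $m_\zeta=|f'(\zeta)\psi'(0)|$.

**LEMMA 4.** *There are universal positive constants $c_0\le1/16$, $c_1$ and $C_1$ with the following properties. Call $\psi(\{|w|<c_0\})$ the core of $U$.*

(a) *For $|w|\le c_0$ we have $m_\zeta|w|/2\le|f(\psi(w))|\le2m_\zeta|w|$. The core is forward invariant and consists of approximate zeros for $\zeta$.*

(b) *For $z$ outside the core, $\operatorname{dist}(N(z),\zeta)\le\operatorname{dist}(z,\zeta)-c_0/2$.*

(c) *For all $z\in U$, $u(N(z))\le u(z)+C_1\tau(z)$.*

(d) $m_\zeta\ge c_1\rho_\zeta$.

*Proof.* By (3) and the distortion theorem, for small $w$ and with universal constants,

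$$\frac{(f\circ\psi)'(w)}{(f\circ\psi)(w)}=\frac{\psi'(w)}{\psi(w)-\psi(B(w))}=\frac1w+O(1).\tag{6}$$

For small $c_0$ this gives the inequalities in (a). We may also assume that $|\psi(w)-\zeta|$ is within a factor 2 of $|\psi'(0)w|$ for $|w|\le c_0$. By (3), $j\ge1$ steps from a point of the core multiply both $|z-\zeta|$ and $|f|$ by at most $4\cdot16^{1-2^j}\le2^{1-2^j}$. This proves (a).

Let $x=|\psi^{-1}(z)|$. By (3), one step lowers the distance to $\zeta$ by at least

$$\log\frac{(1+x)^2}{1+x^2}\ge\log(1+x)\ge\frac x2 .$$

This proves (b).

For (c), consider the harmonic function $v(w)=u(\psi(w))-\log|w|$. Its gradient in the hyperbolic metric is bounded by a universal constant $C_1$. For $|w|<c_0$ this follows from (6). For $|w|\ge c_0$ it follows from the left inequality in (5), since $\tau\ge c_0/2$ there by (b). Now use $|B(w)|\le|w|$.

For (d) we follow Smale (1981). Let $g$ be the inverse branch of $f$ on $|y|<\rho_\zeta$; it is univalent. For small $|y|/\rho_\zeta$,

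$$N(g(y))=g(y)-yg'(y)=\zeta+g'(0)\,O(|y|^2/\rho_\zeta).$$

By Koebe's theorem this equals $g(y')$ with $|y'|\le|y|/2$, provided $|y|<c_1\rho_\zeta$. So $g$ maps that disc into $U$, and the Schwarz lemma gives $c_1\rho_\zeta|g'(0)|\le|\psi'(0)|$. ∎

If $f(x)f'(x)\ne0$, define the germ $Z_x$ by

$$Z_x(0)=x,\qquad f(Z_x(W))=e^Wf(x),$$

and let $R(x)$ be its radius of convergence. Since $f$ is proper, $Z_x$ continues along a path as long as the lifted path does not reach a critical point of $f$. Under $Z_x$, the metric $|f'/f|\,|dz|$ becomes $|dW|$. Also

$$N(Z_x(W))=Z_x(W)-Z_x'(W).\tag{7}$$

**PROPOSITION 2.** *Let $\tau_0>0$ and $r=c_0e^{-2\tau_0-4}$.*

(a) *If $x\in U\setminus\{\zeta\}$ and $\tau(x)\le\tau_0$, then $R(x)\ge r$. The set $E(x)=Z_x(\{|W|<r\})$ lies in $U$, at hyperbolic distance less than $c_0/2$ from $x$. It has $A(E(x))=\pi r^2$, and $|u-u(x)|<1$ on it.*

(b) *Suppose $z_0\in U$, $\tau(z_0)\le\tau_0$, and $z_0,\dots,z_{n-1}$ lie outside the core. Then $E(z_0)\cup\dots\cup E(z_{n-1})$ has $A$-area at least $nr^2$ and does not meet $\psi(\{|w|<c_0/2\})$.*

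*Proof.* On the closed hyperbolic ball of radius $c_0/2$ about $x$ we have $\tau\le\tau_0+2$. By (5), $\sigma\le\frac12e^{2\tau_0+4}|f'/f|$ there. So the lift by $Z_x$ of a radius of length less than $r$ cannot reach the boundary of this ball. The ball contains no critical point of $f$, and hence $R(x)\ge r$. As $r<\pi$, the map $Z_x$ is injective on $|W|<r$. This proves (a).

By Lemma 4(b), $E(z_i)$ and $E(z_j)$ are disjoint when $|i-j|\ge2$. So the union has area at least $n\pi r^2/2$. The last assertion holds because hyperbolic distance in the disc is at least Euclidean distance. ∎

**4.** This section proves Theorem C. Multiplying $f$ by a constant, we assume $M=1$. Put

$$\delta=\eta/4,\qquad\Lambda=1+2\delta^{-2},\qquad\tau_0=\frac{\log\Lambda}{\sin\delta},\qquad J=C_1\tau_0,$$

and let $r$ be as in Proposition 2. The set $G_\zeta=\{z\in U_\zeta:\tau(z)\le\tau_0\}$ is forward invariant. On it, one step raises $u$ by at most $J$.

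We shall choose $R_0$ large, then $\kappa\le1/R_0$ small, and then $K$ large. All three depend only on $\delta$.

Call $x$ *regular* if $Z_x$ is defined and injective on $|W|<R_0$. Near a regular point, Newton's map is almost a translation of $\log f$ by $-1$.

**LEMMA 5.** *If $R_0$ is large enough, the following hold.*

(a) *If $x$ is regular, then $u(N(x))\le u(x)-(1-\delta)$.*

(b) *$N$ is injective on the set of regular points.*

(c) *If $x$ is regular and $R(x)\ge R_0+3$, then $N(x)$ is regular.*

(d) *Suppose $R(x)\ge R_0+3$ and $x$ is not regular. Then each point $Z_x(W)$ with $|W|<1$ lies on a component of a level set of $u$ whose length in the metric $|f'/f|\,|dz|$ is less than $2R_0$.*

*Proof.* Let $x$ be regular and put $Y=(Z_x-x)/Z_x'(0)$. By the distortion theorem, $Y(W)=W+O(1/R_0)$ on $|W|\le3$. Rouché's theorem gives a point $W_x$ with $|W_x+1|<\delta$ and $Y(W_x)=-1$. By (7), $N(x)=Z_x(W_x)$. This proves (a).

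Suppose $y$ is also regular and $N(y)=N(x)$. Then $Z_x(W_x+\cdot)=Z_y(W_y+\cdot)$, so $y=Z_x(W_x-W_y)$. On $|W|\le1$ the derivative of $Y-Y'$ is $1+O(1/R_0)$. By (7), $N\circ Z_x$ is injective there, and so $y=x$. This proves (b).

Now assume only that $R(x)\ge R_0+3$. Suppose $Z_x$ takes the same value at two points of the disc $|W|<R_0+3$ that are less than $2R_0$ apart. They differ by $2\pi ij$ for an integer $j$ with $0<\pi|j|<R_0$. By uniqueness of local inverses and the identity theorem,

$$Z_x(W-\pi ij)=Z_x(W+\pi ij)\tag{8}$$

whenever both arguments lie in that disc.

If $x$ is regular, (8) is impossible at $W=0$. So $Z_x$ is injective on $|W-W_x|<R_0$, which proves (c). If $x$ is not regular, (8) holds for some $j$. For $|W|<1$, the vertical segment between $W\pm\pi ij$ then maps onto a closed level curve that contains no critical point. This proves (d). ∎

Assume for now that $d\ge1/\kappa$. Call a zero $\zeta$ *bad* if $G_\zeta$ contains a point $x$ of one of two kinds:

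(i) $u(x)\ge R_0+5$ and $R(x)<R_0+3$;

(ii) $2T\le u(x)\le2T+J$ and $x$ is not regular.

We take $K\ge R_0+5$, so that $T\ge R_0+5$.

**LEMMA 6.** *If $\kappa$ is small enough, at most $\delta d$ zeros are bad.*

*Proof.* Let $b\le\kappa d$ be the number of critical points with $u>0$. For each bad zero choose one such point $x$. The sets $E(x)$ lie in different basins, and each has area $\pi r^2$. We bound their total area.

In case (i), each $y\in E(x)$ has $R(y)<R_0+4<u(y)$. Some radius of the disc of convergence of $Z_y$ lifts to a path ending at a critical point $\theta$, and $u(\theta)\ge u(y)-R(y)>0$. Traversed backward, this path lifts $t\mapsto f(\theta)e^{tW}$, $0\le t\le1$, for some $|W|<R_0+4$, and it meets no other critical point.

If $\theta$ has multiplicity $m$, there are at most $m+1\le2m$ such lifts for each $W$. So all these points $y$ lie in a set of area at most $2\pi(R_0+4)^2b$.

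Suppose next that (ii) holds and (i) does not. Then Lemma 5(d) applies. For a regular value $t>0$ of $u$, each component of $\{u<t\}$ is a disc, by the maximum principle. By the Riemann–Hurwitz formula, it contains one more zero than critical points. Hence $\{u=t\}$ has at most $1+b$ components. Integrating over $2T-1<t<2T+J+1$, we see that the components of length less than $2R_0$ fill an area of at most $2R_0(J+2)(1+b)$.

Since $1+b\le2\kappa d$, the sum of the two bounds is at most $\pi r^2\delta d$ when $\kappa$ is small. ∎

**PROPOSITION 3.** *There is a set $\mathcal R\subset\mathbb C$ on which $N$ is injective and lowers $u$ by at least $1-\delta$, such that all but at most $\delta d$ zeros $\zeta$ have the following two properties.*

(a) *Let $(x_j)_{j\le0}$ be an orbit in $G_\zeta\cap\{u>T\}$ with $x_j\to\infty$ as $j\to-\infty$. Then every $x_j$ lies in $\mathcal R$.*

(b) *An orbit that starts in $G_\zeta\cap\{u<2T\}$ remains in $\{u<2T+J\}$.*

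*This holds for every $d\ge2$.*

*Proof.* First let $d\ge1/\kappa$. Take for $\mathcal R$ the regular points, and let $\zeta$ be a zero that is not bad. Near infinity $f^{1/d}$ is a conformal coordinate, and $d\ge R_0$. So all points near infinity are regular. Because (i) is excluded, Lemma 5(c) carries regularity forward along the orbit in (a).

For (b), a step from $\{u<2T\}$ ends below $2T+J$. A step from $\{2T\le u<2T+J\}$ lowers $u$, because (ii) is excluded.

Now let $d<1/\kappa$. Then no critical value has modulus greater than 1. So $\{u>0\}$ is the image of $\{|\omega|>1\}$ under a univalent map $g$ with $f(g(\omega))=\omega^d$. After an affine change of $z$, the area theorem gives $g(\omega)=\omega+\sum_{n\ge1}b_n\omega^{-n}$ with $|b_n|\le1$. Hence, for $|\omega|\ge2$,

$$N(g(\omega))=g(\omega)-\frac{\omega g'(\omega)}d=\Big(1-\frac1d\Big)\omega+O(1/\omega),$$

and the error term has derivative $O(\omega^{-2})$.

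Take $\mathcal R=\{u>T\}$. On this set $|\omega|>e^{\kappa K}$. For large $K$, therefore, $N$ is injective on $\mathcal R$ and lowers $u$ by

$$-d\log(1-1/d)+O(d/|\omega|^2)\ge1-\delta .$$

Now (a) is trivial and (b) follows as before, for every zero. ∎

*Proof of Theorem C.* Discard the exceptional zeros of Proposition 3. Also discard those with $k_\zeta>2/\delta$; by (4) there are fewer than $\delta d$ of them.

Fix a remaining zero $\zeta$, and keep only its channels with $\lambda_j\le\Lambda$. The omitted terms in Proposition 1(a) add up to at most $\delta$. Since $\log\lambda\le(\lambda-1)\log2$ for $\lambda\ge2$, the channels kept satisfy

$$\sum_j\frac1{\ell_j}\ge\frac{1-\delta}{\log2}.\tag{9}$$

We first construct $V_\zeta$. For each channel kept, let

$$P_j=\{s:\ \delta<\operatorname{Im}s<\pi-\delta,\ \ u(\Gamma_j(s-t))>T\text{ for all }t\ge0\}.$$

This set is open by Proposition 1(d), and $\Gamma_j(P_j)\subset G_\zeta$ by Proposition 1(b). Applying Proposition 3(a) to the points $\Gamma_j(s-n\ell_j)$, $n\geq 0$, gives $\Gamma_j(P_j)\subset\mathcal R$.

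The maps $\Gamma_j|P_j$ are injective and have disjoint images. Indeed, suppose $\Gamma_j(s)=\Gamma_{j'}(s')$ with $s\in P_j$ and $s'\in P_{j'}$. Since $N$ is injective on $\mathcal R$,

$$\Gamma_j(s-n\ell_j)=\Gamma_{j'}(s'-n\ell_{j'})\qquad\text{for all }n\ge0 .$$

For large $n$, Proposition 1(c) gives $j=j'$ and $s=s'$. Define

$$V_\zeta=\bigcup_j\Gamma_j(P_j)\cap\{u<2T\}\subset\mathcal W .$$

Next we estimate its area. Fix $j$ and $y\in(\delta,\pi-\delta)$. Let $I$ be the set of real $x$ with $x+iy\in P_j$ and $u(\Gamma_j(x+iy))<2T$. In $P_j$, each shift by $\ell_j$ lowers $u$ by at least $1-\delta$. So each residue class modulo $\ell_j$ meets $I$ in at most $1+T/(1-\delta)$ points. If $K\ge1/\delta$, it follows that

$$|I|\le\ell_jT/(1-\delta)^2 .$$

Along the line $\operatorname{Im}s=y$, the function $u\circ\Gamma_j$ comes from $+\infty$. It eventually falls to $T$, because orbits in $U_\zeta$ converge to $\zeta$. With $F=\log f\circ\Gamma_j$ we therefore have $\int_I|F'|\,dx\ge T$. By the Cauchy–Schwarz inequality,

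$$\int_I|F'(x+iy)|^2dx\ge(1-\delta)^2T/\ell_j .$$

Integrate over $y$ and sum over $j$. Injectivity, (9) and (1) give

$$A(V_\zeta)\ge\frac{(1-\delta)^3(\pi-2\delta)T}{\log2}\ge(1-\delta)^4p\,\frac{A(\mathcal W)}d\ge(p-\eta)\frac{A(\mathcal W)}d .$$

It remains to count steps. Every orbit from $V_\zeta$ stays in $G_\zeta$, and by Proposition 3(b) it stays below $u=2T+J$. Put $T'=2T+J+1$.

For (a), let $X=\{\log\varepsilon-1<u<T'\}$. The basins are disjoint. After discarding at most $\delta d$ more zeros, we may assume by (1) that

$$A(U_\zeta\cap X)\le\frac{2\pi}\delta(T'+1+|\log\varepsilon|).$$

Let $n$ be the first index at which $z_n$ is in the core or $|f(z_n)|<\varepsilon$. Proposition 2 gives $nr^2\le A(U_\zeta\cap X)$. Inside the core, $|f|$ is at least halved at each step. So at most $2(T'+|\log\varepsilon|)+1$ further steps are needed. This proves (a).

For (b), let $X'$ be the set $\{u<T'\}$ with all the sets $\psi_\xi(\{|w|<c_0/2\})$ removed, where $\xi$ runs over the zeros. By Lemma 4(a) and Rouché's theorem, $f$ takes every value of modulus less than $c_0m_\xi/4$ in the set removed at $\xi$. So a value of modulus $e^t$ has at most

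$$\#\{\xi:\ c_0m_\xi/4\le e^t\}$$

preimages in $X'$. Integrating over $t<T'$ and using Lemma 4(d), we obtain

$$A(X')\le2\pi\sum_\xi\Big(T'+\log^+\frac4{c_0c_1}+\log^+\frac1{\rho_\xi}\Big).$$

After discarding at most $\delta d$ more zeros, $A(U_\zeta\cap X')\le A(X')/(\delta d)$. By Proposition 2, the orbit enters the core within $A(X')/(\delta dr^2)$ steps. From then on it consists of approximate zeros, and after at most $2T'+1$ more steps $|f|<1$. This proves (b).

In all, at most $4\delta d=\eta d$ zeros were discarded. Q.E.D.

**5.** We turn to Theorems D and E. Both use polynomials with small coefficients that are large on the whole unit circle. We build them by the product construction of Carroll–Eustice–Figiel (1977).

Let $\beta(z)=1+z+z^2-z^3+z^4$. With $x=\sin^2\theta$,

$$|\beta(e^{i\theta})|^2=(3-4x)^2+4x\ge11/4 .$$

Hence $q_l(z)=\prod_{j=0}^{l-1}\beta(z^{5^j})$ is monic of degree $5^l-1$, has coefficients $\pm1$, and satisfies $|q_l|\ge1.65^l$ on $S^1$.

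*Proof of Theorem D.* Write $t(z)=d\log|z|$ and $t_1=6n+2\log d+4$. Call $z$ *successful* for $f$ if its orbit reaches $|f|<\varepsilon$ within $n$ steps.

Consider $f_a=z^d-a$ with $|a|=1$. Its Newton map is

$$N_a(z)=z\Big(1-\frac1d+\frac{a}{dz^d}\Big).$$

Where $t\ge1$, we have $|f_a|>1/2$, and a step lowers $t$ by at most 3. So points with $t\ge3n+1$ are not successful. Where $t\le-t_1$, we have $|f_a|>1/2$ and $|N_a(z)|\ge e^{3n+2}-1$, so that $t(N_a(z))\ge3n+1$. Thus every point successful for $f_a$ has $|t|\le t_1$.

The successful sets of $z^d-1$ and $z^d$ intersect, since each has measure at least $0.6$. For $z^d$, a step lowers $t=\log|z^d|$ by at most 2. Therefore

$$|\log\varepsilon|\le t_1+2n=8n+2\log d+4.\tag{10}$$

In view of (10), it suffices to show that $n>0.01\log d$ for large $d$. Suppose not. Then $t_1\le3\log d$.

Let $-3\log d\le t(z)<-0.03\log d$. Such a point can be successful for $f_a$ only if $|t(N_a(z))|\le3\log d$, and then $|N_a(z)/z|^2=1+O((\log d)/d)$. For $a$ uniform on $S^1$ we have

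$$N_a(z)/z=1-1/d+\varrho e^{i\varphi},$$

where $\varrho>d^{-0.97}$ and $\varphi$ is uniform. So success confines $\cos\varphi$ to an interval of length $O(d^{-0.03}\log d)$. This has probability $o(1)$, uniformly in $z$. Averaging the hypothesis over $a$, we conclude that

$$X=\{-0.03\log d\le t\le3\log d\}\quad\text{has}\quad\nu(X)\ge0.6-o(1).$$

Now let $l=\lfloor\log d/(4\log5)\rfloor$, $m=5^l-1<d^{1/4}$, and $g=z^{d-m}q_l\in P_d(1)$. On $|t|\le4\log d$ and for large $d$,

$$|z|^m=1+o(1),\qquad|q_l'|=O(\sqrt d),\qquad|q_l|\ge2d^{0.07}.$$

So $zg'/g=d+O(\sqrt d)$ there, and a Newton step for $g$ lowers $t$ by $1+o(1)$. Starting in $X$, the points $z_0,\dots,z_n$ have $t\ge-0.05\log d$, and hence $|g|\ge d^{0.02}$. The successful set of $g$ therefore has measure at most $0.4+o(1)$, a contradiction. Q.E.D.

*Proof of Theorem E.* (a) For each fixed $d$ the mean is positive, since $\Theta_{f,z}>0$ almost everywhere. So it suffices to treat large $d$.

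Fix $z\in S^1$, write $f=\sum a_jz^j$, and put $g(w)=d^{-1/2}f(z(1+w/d))$. The variables $a_jz^j$, $j<d$, are independent and uniform on the unit disc. By the central limit theorem, $(g(0),g'(0))$ converges in distribution, uniformly in $z$, to a complex Gaussian vector with the nonsingular covariance matrix

$$\frac12\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.$$

The fourth moments of $g(w)$ on $|w|=2$ are uniformly bounded. By Cauchy's formula, so is the fourth moment of $Y=\max_{|w|\le1}|g(w)-g(0)|$. For fixed $y\ge1$, consider the event

$$|g'(0)|\ge1,\qquad|g(0)|\le\frac1{18y},\qquad Y\le y .$$

Its probability has lower limit at least $cy^{-2}-Cy^{-4}$ as $d\to\infty$, with universal $c,C>0$. Fix $y$ so that this is positive.

On this event, Lemma 1 defines the inverse branch on the disc of radius $3|g(0)|$ about $g(0)$. That disc contains every wedge in the definition of $\Theta$, so $\Theta_{f,z}=\pi/2$.

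(b) We may assume $\alpha<\pi/2$. If $\Theta_{f,z}>\alpha$, the inverse branch is univalent on the disc of radius $|f(z)|\sin\alpha$ about $f(z)$. Bieberbach's bound on the second coefficient then gives

$$\Big|\frac{f(z)f''(z)}{f'(z)^2}\Big|\le\frac4{\sin\alpha}.\tag{11}$$

Fix $l$ with $1.65^l-1>5/\sin\alpha$, and let $f=z^d+q_l$. On $S^1$ we have $|f|>5/\sin\alpha$, and $|f''/f'^2|\to1$ uniformly as $d\to\infty$. So for large $d$, (11) fails at every point of $S^1$.

By compactness, the same is true on a neighborhood of $f$ in $P_d(1)$. This neighborhood has positive measure, and the integrand is infinite on it. Q.E.D.

**6.** We close with some problems and remarks.

(1) Theorem B leaves out $\eta d$ zeros. Can starting points be chosen adaptively so that Newton's method finds all zeros of every square-free $\pm1$ polynomial in $d(\log d)^{O(1)}$ steps? The experiments of Schleicher–Stoll (2017), on other families, suggest a nearly linear total.

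(2) Theorem C applies to any polynomial with simple zeros, once one can sample a band between level curves that lies above most critical values. Mihalache–Vigneron (2024) start Newton's method on level curves of polynomials attached to the Mandelbrot set, and report very fast convergence. Theorem C is a rigorous statement of this kind, for most zeros and for starting points drawn from such a band.

(3) The number $p$ counts only orbits that begin in an immediate basin. What is the best probability attainable in Theorem A? It would also be useful to have realistic values of $H_0$ and $K$.

(4) Theorem E(b) concerns the wedge angle, and so the path-following analysis of [S-S]. It does not say that undamped Newton iteration fails from the unit circle. We do not know how that iteration behaves in the worst case.

## References

T. BILAREV, M. ASPENBERG AND D. SCHLEICHER (2016), *On the speed of convergence of Newton's method for complex polynomials*, Math. Comp., 85, pp. 693–705.

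L. BLUM, F. CUCKER, M. SHUB AND S. SMALE (1998), *Complexity and Real Computation*, Springer, New York.

F. W. CARROLL, D. EUSTICE AND T. FIGIEL (1977), *The minimum modulus of polynomials with coefficients of modulus one*, J. London Math. Soc. (2), 16, pp. 76–82.

J. HUBBARD, D. SCHLEICHER AND S. SUTHERLAND (2001), *How to find all roots of complex polynomials by Newton's method*, Invent. Math., 146, pp. 1–33.

M.-H. KIM, M. MARTENS AND S. SUTHERLAND (2018), *Geometry of polynomials and root-finding via path-lifting*, Nonlinearity, 31, pp. 414–457.

M.-H. KIM AND S. SUTHERLAND (1994), *Polynomial root-finding algorithms and branched covers*, SIAM J. Comput., 23, pp. 415–436.

A. LOUIS AND S. VEMPALA (2016), *Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues*, arXiv:1511.03186; conference version in Proc. FOCS 2016.

A. MANNING (1992), *How to be sure of finding a root of a complex polynomial using Newton's method*, Bol. Soc. Brasil. Mat., 22, pp. 157–177.

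N. MIHALACHE AND F. VIGNERON (2024), *How to split a tera-polynomial*, preprint.

J. MILNOR (2006), *Dynamics in One Complex Variable*, 3rd ed., Princeton Univ. Press, Princeton, NJ.

V. Y. PAN (2002), *Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding*, J. Symbolic Comput., 33, pp. 701–733.

CH. POMMERENKE (1992), *Boundary Behaviour of Conformal Maps*, Springer, Berlin.

F. PRZYTYCKI (1989), *Remarks on the simple connectedness of basins of sinks for iterations of rational maps*, Banach Center Publ., 23, pp. 229–235.

D. SCHLEICHER (2023), *On the efficient global dynamics of Newton's method for complex polynomials*, Nonlinearity, 36; arXiv:1108.5773.

D. SCHLEICHER AND R. STOLL (2017), *Newton's method in practice: finding all roots of polynomials of degree one million efficiently*, Theoret. Comput. Sci., 681, pp. 146–166.

M. SHUB AND S. SMALE (1986), *Computational complexity: on the geometry of polynomials and a theory of cost: II*, SIAM J. Comput., 15, pp. 145–161.

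S. SMALE (1981), *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. (N.S.), 4, pp. 1–36.
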